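\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Minimum time generation of uniform superpositions in $N$ qubits with one global transverse field: the exponents $1$, $2/3$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ uncoupled qubits with different detunings, which start from the same basis state and share one transverse field of amplitude at most $\Omega_0$. The task is to bring every qubit exactly to a uniform superposition, the relative phases being free. For detunings in a fixed bounded band, however closely spaced, we prove that the minimum time is of order $N/\Omega_0$ if the field is nonnegative, $N^{2/3}/\Omega_0$ if it may change sign, and $N^{1/2}/\Omega_0$ if its phase may be modulated. For unrestricted detunings the first two expressions remain upper bounds, and the third is correct within a factor $\sqrt{\log N}$. The same three laws hold for a single qubit whose final populations must be robust to order $N$ around a fixed detuning. They also give, up to constant factors in the exponent, the best error attainable in a long time over a sufficiently narrow continuous band of detunings.
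\end{abstract}

\maketitle

\section{Introduction}

In magnetic resonance, in ensembles of quantum emitters and in globally addressed registers, one pulse has to serve many two-level systems with different transition frequencies. The amplitude of the pulse is limited by the hardware and its duration by decoherence. It is therefore important to know how the shortest possible duration depends on the number of systems, or on the order of robustness demanded from one of them.

For a single qubit with a fixed detuning and one bounded transverse field, the Maximum Principle gives detailed answers. Boscain and Mason \cite{BM} treated inversion with a field of either sign; see Ref.~\cite{Lin} for gates. Evangelakos, Paspalakis and Stefanatos \cite{EPS} found the fastest transfer from the north pole to the equator of the Bloch sphere with a nonnegative field, and they named qubit arrays under global fields as a direction for further work. Time-optimal pulses are also known for the inversion of two spins \cite{Assemat}, and for a few spins or the lowest orders of robustness \cite{VanDamme,Zeng}. First order robustness against whole classes of errors is treated in Ref.~\cite{Balada}. For large ensembles there are controllability theorems \cite{LiKhaneja,BCR} and numerical surveys \cite{Kobzar}. Composite sequences which equalize the populations with a free phase, compensating two error parameters, have recently been computed up to fifth order \cite{Tonchev}. To our knowledge, the growth of the minimum time with the number of exact conditions has not been determined.

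Here we determine it for the target of Ref.~\cite{EPS}. For one qubit, a nonnegative field, a field of either sign and a phase-modulated field all need a time of order $1/\Omega_0$. For $N$ qubits with detunings in a fixed band, we show that they need times of order $N/\Omega_0$, $N^{2/3}/\Omega_0$ and $N^{1/2}/\Omega_0$, respectively. The constants do not depend on the spacing of the detunings. Each exponent has its own cause. Meeting $N$ conditions forces the pulse to excite a set of frequencies of total width $\sim N/T$, and the energy required gives $N^{1/2}$. A real pulse has a group delay which is even in the frequency, so part of this energy is focused in time, and this gives $N^{2/3}$. A nonnegative pulse of large area completely inverts a qubit with a certain imaginary detuning, and this gives $N$.

Our constructions belong to the tradition of designing a pulse from its excitation profile \cite{Pauly,Rourke,Epstein}. Quadratic phases are a known way to lower the peak power \cite{Schulte}, and random signs followed by truncation are classical in Fourier analysis \cite{dLKK}. The work lies in obtaining exact solutions of the nonlinear problem, with amplitude bounds that are uniform in the detunings, and in proving the matching lower bounds. Section~\ref{sec:problem} states the problem and the theorem, and Sec.~\ref{sec:lower} proves the lower bounds. Fields of variable sign or phase are constructed in Sec.~\ref{sec:signed}, and nonnegative fields in Sec.~\ref{sec:positive}. Section~\ref{sec:examples} contains examples, and Sec.~\ref{sec:conclusion} lists what remains open.

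\section{The Optimal Control Problem}
\label{sec:problem}

A qubit with detuning $\lambda$ has the Hamiltonian
\begin{equation}
\hat H(t)=\frac{\hbar}{2}\left[\lambda\sigma_z+\re\Omega(t)\,\sigma_x+\im\Omega(t)\,\sigma_y\right],
\end{equation}
and starts at the north pole. For a measurable control on $[0,T]$, let $z(\lambda)$ be the final value of $\langle\sigma_z\rangle$. Given $\Delta_1,\dots,\Delta_N\ge0$, the terminal condition is
\begin{equation}
\label{target}
z(\Delta_k)=0,\qquad k=1,\dots,N.
\end{equation}
We allow repetitions, and vanishing on a list of points always means vanishing with multiplicity. Thus distinct $\Delta_k$ describe $N$ qubits, while $N$ equal values describe one qubit with $z(\lambda)=O((\lambda-\Delta_1)^N)$.

Let $T_+$, $T_\pm$ and $T_\circ$ be the infima of the durations of the controls which satisfy Eq.~(\ref{target}) and take values in
\begin{equation}
[0,\Omega_0],\qquad[-\Omega_0,\Omega_0],\qquad\{\Omega\in\mathbb C:|\Omega|\le\Omega_0\},
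\end{equation}
respectively. Clearly $T_\circ\le T_\pm\le T_+$. Put $\Delta=\max_k\Delta_k$, $W=\Delta-\min_k\Delta_k$ and $r=\Omega_0/\Delta\in(0,\infty]$. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $\asymp$ denotes equality up to such constants.

\begin{theorem}
For all $N\ge2$, $\Omega_0>0$ and $\Delta_1,\dots,\Delta_N\ge0$,
\begin{align}
c\min(N,rN)&\le\Omega_0T_+\le CN,\label{mainA}\\
c\min(N^{2/3},rN)&\le\Omega_0T_\pm\le CN^{2/3},\label{mainB}\\
\sqrt{N/(8\pi)}&\le\Omega_0T_\circ\le C\sqrt{N\log N}.\label{mainC}
\end{align}
If all the $\Delta_k$ are positive, then also
\begin{equation}
\label{mainD}
\Omega_0T_\pm\le C\Big(\sqrt{N\log N}+\sum_k\Omega_0/\Delta_k\Big).
\end{equation}
If $W\le\sqrt N\,\Omega_0$, the logarithms in Eqs.~(\ref{mainC}) and (\ref{mainD}) can be omitted.
\end{theorem}

In particular, every configuration with $r\ge1$ satisfies
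\begin{equation}
\label{three}
\Omega_0T_+\asymp N,\qquad\Omega_0T_\pm\asymp N^{2/3},\qquad\Omega_0T_\circ\asymp N^{1/2}.
\end{equation}
For any fixed $r>0$ the same holds with constants depending only on $r$.

\section{Analysis of the control problem and lower bounds}
\label{sec:lower}

We write the Schr\"odinger equation as a Zakharov--Shabat system with potential $q=\Omega/2$. For $q\in L^1(\R)$, define $u=(\alpha,\beta)$ and $v=(\gamma,\delta)$ by
\begin{equation}
\begin{aligned}
\partial_t\alpha&=-\bar q\beta,&\partial_t\beta&=i\lambda\beta+q\alpha,&u(-\infty)&=(1,0),\\
\partial_t\gamma&=-q\delta,&\partial_t\delta&=-i\lambda\delta+\bar q\gamma,&v(+\infty)&=(1,0).
\end{aligned}
\end{equation}
For real $\lambda$, the functions $\alpha,\beta$ are the probability amplitudes up to phase factors. Both vectors are analytic for $\im\lambda>0$. Since $\partial_t|u|^2=-2|\beta|^2\im\lambda$ and $\partial_t|v|^2=2|\delta|^2\im\lambda$, we have $|u|,|v|\le1$ for $\im\lambda\ge0$, with equality on $\R$.

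Write $f^*(\lambda)=\overline{f(\bar\lambda)}$. The relations
\begin{equation}
a=\gamma\alpha+\delta\beta,\qquad b_t=e^{i\lambda t}b=\gamma^*\beta-\delta^*\alpha
\end{equation}
define functions $a(\lambda)$ and $b(\lambda)$ independent of $t$. They satisfy $aa^*+bb^*=1$, $z=1-2bb^*$, and
\begin{equation}
\label{ids}
\alpha=a\gamma^*-b_t\delta,\quad\beta=a\delta^*+b_t\gamma,\quad
\gamma=a\alpha^*+b_t^*\beta,\quad\delta=a\beta^*-b_t^*\alpha.
\end{equation}
If $q$ is supported in $[0,T]$, all these functions are entire. Moreover $a$, $b$ and $z=2aa^*-1$ have exponential type at most $T$ and are bounded by $1$ on $\R$, so
\begin{equation}
\label{type}
|a|,\ |b|,\ |z|\le e^{T|\im\lambda|}.
\end{equation}
We refer to Ref.~\cite{Boas} for the standard inequalities on functions of exponential type.

Three further estimates will be used. First, Duhamel's formula gives, for two potentials,
\begin{equation}
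\label{duhamel}
|a-\tilde a|\le\|q-\tilde q\|_1\quad(\im\lambda\ge0),\qquad
|b-\tilde b|\le\|q-\tilde q\|_1\quad(\lambda\in\R).
\end{equation}
Second, if $|q|\le A$ and $y=\im\lambda\ge4A$, the ratios $m_-=\beta/\alpha$ and $m_+=\delta/\gamma$ obey
\begin{equation}
\label{riccati}
|m_\pm|\le2A/y\le1/2.
\end{equation}
Indeed $\partial_t|m_-|\le-y|m_-|+A(1+|m_-|^2)$, which is negative at $|m_-|=2A/y$. The same argument applies to $m_+$ backward in time. Third,
\begin{equation}
\label{energy}
\int_\R|b|^2d\lambda\le2\pi\|q\|_2^2.
\end{equation}
To obtain this weak form of the trace formula, note that $1-a=\int\bar q\beta\,dt$ and $\|\beta(\cdot,iy)\|_2\le\|q\|_2/y$. Hence $y\re[1-a(iy)]\le\|q\|_2^2$. By the Poisson formula the left side tends to $\pi^{-1}\int_\R\re(1-a)$ as $y\to\infty$, and $\re(1-a)\ge|b|^2/2$ on $\R$.

\subsection{Arbitrary detunings}

Suppose Eq.~(\ref{target}) holds. Let $J$ be a component of $\{\lambda\in\R:z<1/2\}=\{|b|^2>1/4\}$ which contains $N_J\ge1$ of the $\Delta_k$. Bernstein's inequality $|z'|\le T$ gives $|J|\ge1/T$. Jensen's formula, on the disc of radius $2|J|$ centered at an endpoint of $J$, gives $N_J\log2\le2T|J|+\log2$. Thus $N_J\le4T|J|$. Summing and using Eq.~(\ref{energy}),
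\begin{equation}
N\le16T\int_\R|b|^2d\lambda\le8\pi(\Omega_0T)^2.
\end{equation}
This is the lower bound in Eq.~(\ref{mainC}).

\subsection{Detunings in a band}

Put $R=N/(20T)$. If $\Delta>R$, then $\Omega_0T>rN/20$. Otherwise, the maximum principle for $z/\prod_k(\lambda-\Delta_k)$ on the disc $|\lambda|\le20R$ gives
\begin{equation}
\label{small}
|z(\lambda)|\le(2e/19)^N\le1/2\qquad(|\lambda|\le R).
\end{equation}
The lower bounds in Eqs.~(\ref{mainA}) and (\ref{mainB}) therefore follow from the next lemma.

\begin{lemma}
\label{lem:disc}
Let $q$ be supported in $[0,T]$ with $|q|\le A$, and let $|z|\le1/2$ on the complex disc $|\lambda|\le R$. Then $AT\ge c(RT)^{1/2}$. If $q$ is real, then $AT\ge c(RT)^{2/3}$. If $q\ge0$, then $AT\ge cRT$.
\end{lemma}

\begin{proof}
Rescale to $T=1$. On the disc, $|aa^*|$ and $|bb^*|$ lie in $[1/4,3/4]$. Together with Eq.~(\ref{type}), this gives
\begin{equation}
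\label{logs}
\big|\log|a|\big|,\ \big|\log|b|\big|\le|\im\lambda|+\log4.
\end{equation}
Equation~(\ref{energy}) gives $R\le4\pi\|q\|_2^2\le4\pi A^2$, which is the first claim.

\emph{Nonnegative case.} We use the area threshold for imaginary zeros of $a$; compare Ref.~\cite{KS}. We may assume $R\ge4A$. For $\lambda=iy$ the vector $u$ is real and nonzero. Let $\theta(t,y)$ be its continuous polar angle, with $\theta(0,y)=0$. By Eq.~(\ref{riccati}), $|\theta(1,4A)|<\pi/2$. Since $\alpha(1,iy)=a(iy)\ne0$ for $0\le y\le4A$, it follows that $\int q=\theta(1,0)<\pi/2$. Hence $\|q\|_2^2\le\pi A/2$ and $R\le2\pi^2A$.

\emph{Real case.} By the first claim we may assume that $R$ is large. Put $Y=R^{2/3}$; we may also assume $A\le Y/8$. On the half-disc $D=\{|\lambda|\le R/2,\ \im\lambda\ge0\}$ consider the subharmonic functions
\begin{equation}
s=\log\frac{|u||v|}{|a|},\qquad h_1=\log\frac{|v|^2|b_t|}{|a|},\qquad h_2=\log\frac{|u|^2|b_t^*|}{|a|}.
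\end{equation}

We first show that $0\le s\le C$ on $D$, for every $t$. The lower bound is the Cauchy--Schwarz inequality. We have $s\le\log2$ on $[-R,R]$. The same bound holds for $\im\lambda\ge4A$, by Eq.~(\ref{riccati}) and $a=\alpha\gamma(1+m_-m_+)$. On the vertical sides of the rectangle $|\re\lambda|\le3R/4$, $0\le\im\lambda\le4A$, Eq.~(\ref{logs}) gives $s\le4A+\log4$. Seen from points with $|\re\lambda|\le R/2$, these sides have harmonic measure at most $Ce^{-cR/A}\le Ce^{-cR^{1/3}}$. This proves the upper bound. Consequently
\begin{equation}
\label{hsum}
h_1+h_2=2s+\log|bb^*|=O(1)\quad\text{on }D.
\end{equation}

Next we choose $t$. Since $|a|\le|v|\le1$, Eq.~(\ref{logs}) shows that $h_1+t\im\lambda=O(R)$ on $D$, uniformly in $t\in\R$. By continuity there is a $t$ with $h_1(iY)=0$, and we fix it.

Let $h$ be the bounded harmonic function in $D$ equal to $h_1$ on the arc and to $0$ on the diameter. Both $h_1$ and $h_2$ are $O(1)$ on the diameter. The maximum principle and Eq.~(\ref{hsum}) give $h_1\le h+C$ and $h_2\le-h+C$, so $h_1=h+O(1)$. The function $h+t\im\lambda$ is $O(R)$ and extends by odd reflection to $|\lambda|<R/2$. Because $q$ is real, it is even in $\re\lambda$, so its expansion contains no term $\im(\lambda^2)$. Therefore, for some real $\kappa$,
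\begin{equation}
h=\kappa\im\lambda+O(|\lambda|^3/R^2)\qquad(|\lambda|\le R/4).
\end{equation}
Evaluation at $iY$ gives $\kappa Y=O(1)$. We conclude that $h_1$ and $h_2$ are $O(1)$ on the upper half of the disc $|\lambda|\le Y$.

Finally consider $\Psi=(\beta\gamma-\alpha\delta)/a$, which is analytic on that whole disc. On the upper half $|\Psi|\le e^s\le C$, and Eq.~(\ref{ids}) gives there
\begin{equation}
|\Psi^*|\le\frac{(|v|+|b_t^*||u|)(|u|+|b_t||v|)}{|a|^2|a^*|}\le4(2e^s+e^{h_1}+e^{h_2})\le C.
\end{equation}
Thus $|\Psi|\le C$ on the circle $|\lambda|=Y$. On the third of this circle where $\im\lambda\ge Y/2$, Eq.~(\ref{riccati}) gives $|\Psi|=|m_--m_+|/|1+m_-m_+|\le CA/Y$. Subharmonicity of $\log|\Psi|$ yields $|\Psi(0)|\le C(A/Y)^{1/3}$. But $u$ and $v$ are real at $\lambda=0$, so $|\Psi(0)|=|b(0)/a(0)|\ge1/\sqrt3$. Hence $A\ge cY$.
\end{proof}

\section{Fast pulses when the sign or the phase is free}
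\label{sec:signed}

We choose a time unit $\tau$ and put $\lambda_k=\tau\Delta_k$. Suppose that $q$ is supported in $[-T',T']$, that $|q|\le A$, and that its $z$ vanishes at the $\lambda_k$. Then $\Omega(t)=2\tau^{-1}q(t/\tau-T')$ satisfies Eq.~(\ref{target}) in time $2T'\tau$. It respects the amplitude bound if
\begin{equation}
\label{scale}
2A\le\Omega_0\tau.
\end{equation}
In all our constructions $T'$ is an absolute constant, so the task is to bound $A$. For complex controls let $\Lambda$ be the list of the $\lambda_k$. For real controls let it be the symmetric list of the $\pm\lambda_k$. Its length is denoted by $n\le2N$.

\subsection{Recovering the pulse from its profile}

We use the classical inverse scattering theorem for the focusing Zakharov--Shabat system \cite{BC,FT}, in the following form. Let $\rho$ be a Schwartz function, let $\zeta_1,\dots,\zeta_M$ be distinct points with $\im\zeta_j>0$, and let $\kappa_1,\dots,\kappa_M\ne0$; the case $M=0$ is allowed. There is exactly one Schwartz potential $q$ such that $b/a=\rho$, the zeros of $a$ in $\im\lambda\ge0$ are precisely the $\zeta_j$ and are simple, and
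\begin{equation}
\label{residue}
\operatorname{Res}_{\zeta_j}(u/a)=\kappa_je^{i\zeta_jt}(-\delta,\gamma)(t,\zeta_j).
\end{equation}
This potential is obtained from uniquely solvable linear Marchenko equations and depends smoothly on $\rho$. Moreover
\begin{equation}
a=a_0B,\qquad B=\prod_j\frac{\lambda-\zeta_j}{\lambda-\bar\zeta_j},
\end{equation}
where $a_0$ is the outer function with $a_0(\infty)=1$ and $|a_0|^2=1-|b|^2=(1+|\rho|^2)^{-1}$ on $\R$.

Instead of $\rho$ we may therefore prescribe a Schwartz function $b$ with $\sup_\R|b|<1$. If $|b|\le0.8$ on $\R$, then $|a_0|\ge0.6$ for $\im\lambda\ge0$. By uniqueness, $q$ is real if $b(-\lambda)=b^*(\lambda)$ and all the $\zeta_j,\kappa_j$ are imaginary.

If $M=0$ and $b$ has exponential type at most $T'$, then $q$ is supported in $[-T',T']$; see also Ref.~\cite{Vaibhav}. Indeed, for $t>T'$ the function $\rho_t=b_t/a$ is bounded and analytic in the upper half-plane. So $\delta^*=\beta/a-\rho_t\gamma$ is a bounded entire function which tends to zero. Thus $\delta=0$ and $q=0$ for $t>T'$. For $t<-T'$, use the last identity in Eq.~(\ref{ids}).

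The first formula below is the squared eigenfunction expansion of Kaup \cite{Kaup}, and the second is a variant adapted to $b$. A dot denotes the derivative with respect to a real parameter.

\begin{lemma}
For a smooth family of data with fixed $\zeta_j,\kappa_j$,
\begin{equation}
\label{varrho}
2\pi\dot q(t)=\int_\R\left[\gamma^2\dot\rho_t-(\delta^2\dot\rho_t)^*\right]d\lambda.
\end{equation}
If $M=0$, then also
\begin{equation}
\label{varb}
2\pi\dot q(t)=\int_\R\left[\frac{\gamma^2\dot b_t}{a}-\Big(\frac{\delta^2\dot b_t}{a}\Big)^*-2\gamma\delta^*\frac{\re(\bar b\dot b)}{1-|b|^2}\right]d\lambda.
\end{equation}
In particular, $\|\dot q\|_\infty\le C\|\dot b\|_1$ when $M=0$ and $|b|\le0.8$.
\end{lemma}

\begin{proof}
Write $[f,g]=f\dot g-g\dot f$, and put $\Phi_+=[\gamma,\beta/a]$ and $\Phi_-=[\alpha^*/a^*,\delta^*]$. By Eq.~(\ref{residue}) their residues vanish, so they are analytic in the upper and lower half-planes, respectively. Integration by parts in the Volterra equations for $u,v$ shows that both are $O(1/\lambda)$ and that $\lambda\Phi_+\to i\dot q$. Cauchy's formula therefore gives $2\pi\dot q=\int_\R(\Phi_+-\Phi_-)$. By Eq.~(\ref{ids}),
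\begin{equation}
\Phi_+=[\gamma,\delta^*]+\gamma^2\dot\rho_t,\qquad\Phi_-=[\gamma,\delta^*]+(\delta^2\dot\rho_t)^*,
\end{equation}
which proves Eq.~(\ref{varrho}). For $M=0$, repeat the argument with
\begin{equation}
\frac{[\gamma,\beta]}{a}=[\gamma,\delta^*]+\frac{\gamma^2\dot b_t+\gamma\delta^*\dot a}{a},\qquad
\frac{[\alpha^*,\delta^*]}{a^*}=[\gamma,\delta^*]+\frac{(\delta^2\dot b_t)^*-\gamma\delta^*\dot a^*}{a^*},
\end{equation}
and use $|a|^2=1-|b|^2$.
\end{proof}

\subsection{Profiles which are exact at the given detunings}

We cut the frequency axis at points where clusters of $\Lambda$ have little influence. Call $x\in\R$ \emph{regular} if there is a real entire function $F_x$, with only real zeros and vanishing on $\Lambda$, such that
\begin{equation}
F_x(x)=1,\qquad|F_x(\lambda)|\le\sqrt2\,e^{|\im\lambda|/2}.
\end{equation}
Hadamard's factorization then gives $|F_x(x+iy)|\ge1$.

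All points outside a set of measure $4\pi n$ are regular. To see this, let $\mathcal E$ be the $n$-dimensional span of the functions $t^je^{i\lambda t}$, with $\lambda\in\Lambda$ and $j$ less than its multiplicity. Let $\Pi$ be the orthogonal projection onto $\mathcal E$ in $L^2[-1/2,1/2]$. Plancherel's theorem gives $\int\|\Pi e^{ixt}\|^2dx=2\pi n$. So $\|\Pi e^{ixt}\|^2\le1/2$ outside a set of the stated measure.

For such an $x$, choose $F_x(\lambda)=\int_{-1/2}^{1/2}g(t)e^{i\lambda t}dt$ of least $L^2(\R)$ norm among the transforms which vanish on $\Lambda$ and equal $1$ at $x$. Then $\|g\|_2=\|(1-\Pi)e^{ixt}\|^{-1}\le\sqrt2$, and $F_x$ is real by uniqueness. If $w$ were a nonreal zero, replacing the factor $1-(\lambda-x)/(w-x)$ by $1-(\lambda-x)\re[1/(w-x)]$ would lower the norm. Hence $x$ is regular.

Let $X$ be a maximal $1$-separated set of regular points. The components $J$ of $\R\setminus X$ which meet $\Lambda$ will be called \emph{cells}. By maximality, every regular point is within distance $1$ of $X$. Since there are at most $n$ cells, their lengths satisfy
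\begin{equation}
\label{length}
\ell_J\ge1,\qquad\sum_J\ell_J\le Cn.
\end{equation}
To a cell with midpoint $x_J$ we assign the quadratic phase $\varphi_J=(\lambda-x_J)^2/\ell_J$.

For real controls we make symmetric choices. We choose the maximal set within $[1/2,\infty)$ and add its mirror image; Eq.~(\ref{length}) still holds. On the negative side we take $F_{-x}(\lambda)=F_x(-\lambda)$ and $\varphi_{-J}(\lambda)=-\varphi_J(-\lambda)$. There may be a \emph{central cell}, containing $0$. Its phase must be odd, and we take
\begin{equation}
\varphi_J=\frac{\lambda^3}{\ell_J^2-\lambda^2}.
\end{equation}
Each of these phases is analytic on the closed vertical strip over its cell, where $|\im\varphi_J|\le C|\im\lambda|$ and $|\varphi_J'|\le C(1+|\im\lambda|)$.

The next construction adapts the band-limited step functions of Beurling and Vaaler \cite{Vaaler} to the nodes $\Lambda$. It uses only that $X$ is $1$-separated and consists of regular points.

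\begin{lemma}
\label{lem:blocks}
There are an absolute constant $T_0$ and Schwartz functions $f_J$, of exponential type at most $T_0$, such that:

(i) $f_J-1_Je^{i\varphi_J}$ vanishes on $\Lambda$;

(ii) $\|f_J-1_Je^{i\varphi_J}\|_1+\sum_{J'\ne J}\int_J|f_{J'}|\le C$;

(iii) $|\sum_Js_Jf_J|\le1.1$ on $\R$ whenever all $|s_J|\le1$.

\noindent With symmetric choices, $f_{-J}(\lambda)=f_J^*(-\lambda)$. The same holds with all phases replaced by zero, and the $f_J$ are then real on $\R$.
\end{lemma}

\begin{proof}
Let $K(\lambda)=\prod_{j\ge0}[\sin(2^{-j}\lambda)/(2^{-j}\lambda)]^2$. This is an even Schwartz function of type at most $4$, with $0\le K\le1$ on $\R$. On the imaginary axis $K(iy)\ge\max(1,ce^{|y|})$ and $|K'/K|\le4$. For a large constant $L$, put $E_x(\lambda)=F_x(\lambda)K(L(\lambda-x))$. For the endpoints $x=x_\pm$ of $J=(x_-,x_+)$ define
\begin{equation}
g_x(\lambda)=\frac{E_x(\lambda)}{2\pi i}\int_{x-i\infty}^{x+i\infty}\frac{e^{i\varphi_J(\zeta)}}{E_x(\zeta)}\frac{d\zeta}{\zeta-\lambda},\qquad
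f_J=1_J(\re\lambda)e^{i\varphi_J}+g_{x_-}-g_{x_+}.
\end{equation}
For large $L$, the density $e^{i\varphi_J}/E_x$ and its derivative decay exponentially along the line, so the Cauchy integral is bounded. By the Plemelj formula the jumps of $f_J$ across the two lines cancel. Thus $f_J$ is entire of type at most $CL$. It decays rapidly on $\R$, so it is a Schwartz function. Property (i) holds because $E_x$ vanishes on $\Lambda$, and the symmetries follow from the formula.

Now let $\lambda$ be real and put $\xi=\lambda-x$. We have
\begin{equation}
\frac{e^{i\varphi_J(x+iy)}}{F_x(x+iy)}=e^{i\varphi_J(x)}+O(|y|e^{C|y|}),\qquad F_x(\lambda)=1+O(|\xi|).
\end{equation}
As $|\zeta-\lambda|\ge|y|$, the first error term contributes $O(1/L)$ to the integral. Hence, with constants independent of $L$,
\begin{equation}
\label{gx}
g_x(\lambda)=-\operatorname{sgn}(\xi)\,\vartheta(\xi)e^{i\varphi_J(x)}+O\big(L^{-1}(1+L|\xi|)^{-3}\big),
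\end{equation}
where
\begin{equation}
\vartheta(\xi)=\frac{K(L\xi)}{2\pi}\int_\R\frac{|\xi|\,dy}{K(iLy)(\xi^2+y^2)}\in\big[0,\tfrac12K(L\xi)\big].
\end{equation}
Let $x$ be the point of $X$ nearest to $\lambda$. The other points of $X$ contribute $O(1/L)$ to $\sum s_Jf_J$, and $|\xi|\vartheta(\xi)=O(1/L)$. So, up to $O(1/L)$, this sum is a convex combination, with weights $1-\vartheta$ and $\vartheta$, of two numbers of modulus at most $1$. Fixing $L$ large gives (iii). Finally, Eq.~(\ref{gx}) gives $|g_x|\le C(1+|\xi|)^{-3}$. On $J$ the sum of these bounds over $x\in X$ is at most $C(1+\operatorname{dist}(\lambda,\partial J))^{-2}$. This proves (ii).
\end{proof}

Let $Q$ be the sum of the $f_J$ constructed with zero phases. It is real on $\R$, and even for symmetric choices. It satisfies
\begin{equation}
\label{Q}
Q-1\text{ vanishes on }\Lambda,\qquad\|Q\|_\infty\le1.1,\qquad\|Q\|_1\le Cn.
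\end{equation}

\subsection{Amplitude of the pulse}

Return to the phases $\varphi_J$. For real parameters $\theta_J$, let $q$ be the potential with $M=0$ and
\begin{equation}
b=\frac1{\sqrt2}\sum_Je^{i\theta_J}f_J.
\end{equation}
By Lemma~\ref{lem:blocks}, $|b|\le0.78$ on $\R$, $q$ is supported in $[-T_0,T_0]$, and $z=1-2bb^*$ vanishes on $\Lambda$. Put $\nu_J=\ell_J^{2/3}$ for the central cell and $\nu_J=\ell_J^{1/2}$ for the others. In the next proof we use different representations on the two sides of a stationary point, as in nonlinear steepest descent \cite{DZ}.

\begin{lemma}
\label{lem:osc}
For all values of the parameters, $\|\partial q/\partial\theta_J\|_\infty\le C\nu_J$ and $\|q\|_\infty\le C\sum_J\nu_J$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:blocks}(ii), $\|\partial b/\partial\theta_J-i1_Jb\|_1\le C$. Equation~(\ref{varb}) then gives $2\pi\,\partial q/\partial\theta_J=i\int_JG\,d\lambda+O(1)$, where
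\begin{equation}
G=\frac{\gamma^2b_t}{a}+\Big(\frac{\delta^2b_t}{a}\Big)^*=\frac{\beta^2b_t^*}{a}+\Big(\frac{\alpha^2b_t^*}{a}\Big)^*.
\end{equation}
The two expressions agree because, by Eq.~(\ref{ids}), both equal $\beta\gamma/a-(\alpha\delta/a)^*$.

Let $\Theta=\theta_J+\varphi_J+\lambda t$. Cut $J$ at its midpoint and at the zeros of $\Theta'$, obtaining at most four intervals $I$. Use the first expression for $G$ where $\Theta'\ge0$, and the second where $\Theta'\le0$. Replacing $b_t$ by $e^{i\Theta}/\sqrt2$ costs $O(1)$. We are left with integrals $\int_Ie^{\pm i\Theta}h\,d\lambda$ and their conjugates. Here $\pm\Theta'\ge0$ on $I$, and $h$ is analytic with $|h|\le2$ in the upper half-plane.

Put $d(x)=\operatorname{dist}(x,\partial I)$, and deform $I$ to the contour $x+i\epsilon d(x)$, with $\epsilon$ a small absolute constant. For a quadratic phase, $\im\Theta(x+iy)=y\Theta'(x)$ and $|\Theta'|\ge2d/\ell_J$. So $|e^{\pm i\Theta}|\le e^{-cd^2/\ell_J}$ on the contour. For the central cell, $|\varphi_J''(x)|\ge6|x|/\ell_J^2$ gives $|\Theta'|\ge3d^2/\ell_J^2$, while $\im\Theta(x+iy)=y\Theta'(x)+O(y^3/\ell_J^2)$. So $|e^{\pm i\Theta}|\le e^{-cd^3/\ell_J^2}$ on the contour. In both cases the integral is $O(\nu_J)$.

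Multiplying $b$ by a constant phase multiplies $q$ by the same phase. Hence $iq=\sum_J\partial q/\partial\theta_J$, which gives the second bound.
\end{proof}

If there are many cells, we choose the $e^{i\theta_J}$ to be independent random signs. For real controls we give the same sign to $J$ and $-J$, so that $q$ is real. Let $\nu_0\le Cn^{2/3}$ be the weight of the central cell, or zero if there is none.

Reversing all the signs reverses $q$, so $q(t)$ has mean zero. By Lemma~\ref{lem:osc}, its mean conditional on the central sign is $O(\nu_0)$, and changing any other sign changes it by $O(\ell_J^{1/2})$. The bounded differences inequality \cite{McDiarmid} and Eq.~(\ref{length}) give
\begin{equation}
\Pr\{|q(t)|>C\nu_0+x\}\le4e^{-cx^2/n}.
\end{equation}
Take $A_1=C(\nu_0+\sqrt{n\log n})$ with $C$ large, and integrate over $x$ and over $|t|\le T_0$. We obtain signs for which $\int(|q|-A_1)_+dt\le1/(100n)$.

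We now remove the peaks and restore the exact conditions. Let $\tilde q=\chi(|q|)q/|q|$, where $\chi$ is smooth, $\chi(x)=x$ for $x\le A_1$, and $A_1\le\chi(x)\le\min(x,2A_1)$ otherwise. Then $\tilde q$ is smooth and $\|q-\tilde q\|_1\le1/(100n)$. By Eq.~(\ref{duhamel}), $\tilde a$ has no zeros for $\im\lambda\ge0$, so $\tilde q$ is the potential of $\tilde b$ with $M=0$. Put
\begin{equation}
b^\sharp=\tilde b+Q\,(b-\tilde b).
\end{equation}
This function has type at most $2T_0$, and $b^\sharp-b=(Q-1)(b-\tilde b)$ vanishes on $\Lambda$. By Eqs.~(\ref{duhamel}) and (\ref{Q}), $\|b^\sharp-\tilde b\|_1\le C$, and the modulus stays below $0.8$ on the segment joining $\tilde b$ to $b^\sharp$. Integrating Eq.~(\ref{varb}) along this segment, we find that the potential $q^\sharp$ of $b^\sharp$ satisfies
\begin{equation}
\label{amp}
\|q^\sharp\|_\infty\le2A_1+C\le C(\nu_0+\sqrt{n\log n}).
\end{equation}
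It is supported in $[-2T_0,2T_0]$, its $z$ vanishes on $\Lambda$, and it is real for symmetric choices.

\subsection{Synthesis}

Equations~(\ref{scale}) and (\ref{amp}) give the upper bounds in Eqs.~(\ref{mainB}) and (\ref{mainC}). In the first case $\nu_0\le Cn^{2/3}$, and in the second $\nu_0=0$.

For Eq.~(\ref{mainD}), require also $\tau\ge\pi\sum_k1/\Delta_k$. The even function $F_0=\prod_k\cos[\pi\lambda/(2\lambda_k)]$ then shows that $0$ is regular. We choose the maximal separated set within $[0,\infty)$, containing $0$, and reflect it. There is no central cell, so $\nu_0=0$ and Eq.~(\ref{mainD}) follows.

Finally let $W\le\sqrt N\Omega_0$. In the constructions for Eqs.~(\ref{mainC}) and (\ref{mainD}), delete from $X$ all points between $\min\lambda_k$ and $\max\lambda_k$, and also their mirror images in the real case. At most two cells remain, of length at most $\tau W+Cn$. Lemma~\ref{lem:osc} gives directly $\|q\|_\infty\le C(N+\sqrt N\,\Omega_0\tau)^{1/2}$. So Eq.~(\ref{scale}) holds whenever $\Omega_0\tau\ge C\sqrt N$, and the logarithms disappear.

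\section{Fast pulses when $0\le\Omega\le\Omega_0$}
\label{sec:positive}

It remains to construct $q\ge0$ with support of bounded length and $A\le Cn$. We place the excitation on a dense train of self-induced transparency pulses \cite{McCall}. The train makes the field positive where needed and leaves $|b|$ unchanged. Throughout this section $\Lambda$ is symmetric, $T_1=T_0+1$, and $\eta=C_1n$ with a large absolute constant $C_1\ge20$. The constants $c,C$ do not depend on $C_1$.

\subsection{A transparent background}

Take $b=0$, $\zeta_j=i\eta_j$ and $\kappa_j=iw_j$, with $w_j>0$. Put $p_j=(w_je^{-\eta_jt})^{1/2}$ and $\Gamma_{jk}=p_jp_k/(\eta_j+\eta_k)$. Equations~(\ref{ids}) and (\ref{residue}) give
\begin{equation}
\delta^*=\sum_j\frac{ip_j^2\gamma(i\eta_j)}{\lambda-i\eta_j},\qquad
\gamma^*=1-\sum_j\frac{ip_j^2\delta(i\eta_j)}{\lambda-i\eta_j}.
\end{equation}
Evaluating at $\lambda=-i\eta_k$ and using $\lambda\delta^*\to iq$, we recover the multisoliton formula \cite{Wadati}
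\begin{equation}
\label{soliton}
q=p^T(1+\Gamma^2)^{-1}p,\qquad\text{so that}\qquad0\le q\le\sum_jw_je^{-\eta_jt}.
\end{equation}

With braces denoting the fractional part, we choose
\begin{equation}
\eta_j=\eta(1+\{j\sqrt2\}),\qquad t_j=2T_1-\frac{20(j-1)}\eta,\qquad
w_j=\frac{2\eta_je^{\eta_jt_j}}{\prod_{k<j}d_{jk}},\qquad d_{jk}=\Big(\frac{\eta_j-\eta_k}{\eta_j+\eta_k}\Big)^2.
\end{equation}
Let $M$ be the first index with $t_M\le-2T_1$. Then $M\le T_1\eta/5+2$ and $t_M\ge-2T_1-1$. Denote the resulting potential by $q_s$.

The points $k\sqrt2$, $0\le k\le m$, are $1/(4m)$-separated modulo $1$. So, among $k=1,\dots,m$, the $l$th smallest distance from $k\sqrt2$ to the integers is at least $l/(8m)$. The product of these distances is at least $(8e)^{-m}$. Consequently, whenever the indices are in range,
\begin{equation}
\label{prod}
\prod_{k=1}^md_{j,j+k}\ge e^{-9m},\qquad\prod_{k=1}^md_{j,j-k}\ge e^{-9m},
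\end{equation}
where we used $(32e)^2<e^9$.

\begin{lemma}
\label{lem:train}
We have $q_s\le C\eta$ everywhere, and $q_s\ge c\eta$ for $|t|\le2T_1$.
\end{lemma}

\begin{proof}
Let $\mu_1\ge\dots\ge\mu_M>0$ be the eigenvalues of $\Gamma$, and let $S=\operatorname{diag}(\eta_j)$, so that $\eta\le S\le2\eta$. Since $S\Gamma+\Gamma S=pp^T$, the squared component of $p$ along the $m$th eigenvector lies in $[2\eta\mu_m,4\eta\mu_m]$. Therefore
\begin{equation}
\label{qs}
q_s\asymp\eta\sum_m\frac{\mu_m}{1+\mu_m^2}.
\end{equation}
For the upper bound we use the displacement argument of Ref.~\cite{BT}. The matrix $Z=(S-\eta)(S+\eta)^{-1}$ has norm at most $1/3$, and $\Gamma-Z\Gamma Z$ has rank one. Hence $\mu_{m+1}\le\mu_m/9$, and the sum in Eq.~(\ref{qs}) is bounded.

For the lower bound, note that $\Gamma$ is the Gram matrix of the functions $e_j=p_je^{-\eta_jx}$ in $L^2(0,\infty)$. By Cauchy's determinant, the squared distance from $e_j$ to the span of $\{e_k:k\in I\}$ is $(p_j^2/2\eta_j)\prod_{k\in I}d_{jk}$. Take $t=t_m$ and use Eq.~(\ref{prod}).

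For $j\ge m$, the squared distance from $e_j$ to the span of $e_1,\dots,e_{m-1}$ is at most $e^{-11(j-m)}$. By the minimax principle, $\mu_m$ is at most the sum of these numbers, so $\mu_m\le2$.

For $j\le m$, the squared distance from $e_j$ to the span of the other $e_k$ with $k\le m$ is at least $e^{11(m-j)}$. The reciprocals of these squared distances are the diagonal entries of the inverse of the leading $m\times m$ block of $\Gamma$. This inverse therefore has trace at most $2$, and interlacing gives $\mu_m\ge1/2$.

Finally, $\Gamma(t+t')=e^{-t'S/2}\Gamma(t)e^{-t'S/2}$, so $\log\mu_m$ is $2\eta$-Lipschitz in $t$. Every $t$ with $|t|\le2T_1$ is within $20/\eta$ of some $t_m$. The $m$th term of the sum in Eq.~(\ref{qs}) is then at least $c$.
\end{proof}

\subsection{Adding the excitation}

Let $\psi$ be a real even entire function of type at most $1/2$, with $\|\psi\|_\infty\le0.01$. Put
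\begin{equation}
b_\psi=Q(1+\psi)/\sqrt2.
\end{equation}
This is a Schwartz function of type at most $T_1$, with $|b_\psi|\le0.8$ and $\|b_\psi\|_1\le Cn$. Let $q_\psi$ be the real potential with this $b$ and with the discrete data of $q_s$. Let $q^\sharp_\psi$ equal $\max(q_\psi,0)$ for $|t|\le2T_1+2$, and zero elsewhere.

\begin{lemma}
\label{lem:dress}
If $C_1$ is large, then $0\le q^\sharp_\psi\le C\eta$ and $\|q_\psi-q^\sharp_\psi\|_1\le Ce^{-\eta/4}$.
\end{lemma}

\begin{proof}
Integrate Eq.~(\ref{varrho}) along the segment from $0$ to $\rho=b_\psi/(a_0B)$. This gives $|q_\psi-q_s|\le Cn$ everywhere. For large $C_1$, Lemma~\ref{lem:train} then shows that $|q_\psi|\le C\eta$, and that $q_\psi\ge0$ for $|t|\le2T_1$.

For $t\ge2T_1$, move the integrals of $\gamma^2\rho_t$ and $\delta^2\rho_t$ to the line $\im\lambda=\eta/2$. No pole is crossed. On this line $|B|^{-1}\le3^M\le9e^{0.22T_1\eta}$, and the Plancherel--P\'olya inequality gives $\int|b_\psi|\le Cne^{T_1\eta/2}$. Since $T_1\ge1$,
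\begin{equation}
\label{tail}
|q_\psi-q_s|\le Cn\,e^{-\eta/4}e^{-\eta(t-2T_1)/2}\qquad(t\ge2T_1).
\end{equation}
In the same range, Eqs.~(\ref{soliton}) and (\ref{prod}) give $0\le q_s\le C\eta e^{-\eta(t-2T_1)}$. These two estimates prove the required $L^1$ bound on $t\ge2T_1$.

For $t\le-2T_1$, consider the reflected potential $q_\psi(-t)$. Its vectors $u,v$ are $(\gamma,-\delta)(-t)$ and $(\alpha,-\beta)(-t)$. It thus has the same $a$, the coefficient $b_\psi^*=b_\psi$, and, by Eq.~(\ref{residue}), the positive weights
\begin{equation}
\tilde w_j=\frac1{w_j|a'(i\eta_j)|^2}=\frac{2\eta_je^{-\eta_jt_j}}{|a_0(i\eta_j)|^2\prod_{k>j}d_{jk}}.
\end{equation}
Equation~(\ref{tail}) holds for the reflected potential, with $q_s$ replaced by the multisoliton with weights $\tilde w_j$. By Eqs.~(\ref{soliton}) and (\ref{prod}), this multisoliton is nonnegative, and it is at most $C\eta e^{-\eta(t-2T_1-1)}$ for $t\ge2T_1+1$. The $L^1$ bound follows on this side too.
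\end{proof}

\subsection{Exact terminal conditions}

We choose $\psi$ so as to cancel the truncation error. Let $z_\psi$ be the function $z$ of the pulse $q_\psi^\sharp$, and put
\begin{equation}
g_\psi=z_\psi-\left[1-Q^2(1+\psi)^2\right].
\end{equation}
This function is real and even, has type at most $T_2=4T_1+4$, and depends continuously on $\psi$. By Lemma~\ref{lem:dress} and Eq.~(\ref{duhamel}), $\|g_\psi\|_\infty\le Ce^{-\eta/4}$. By Eq.~(\ref{Q}), $z_\psi$ vanishes on $\Lambda$ exactly when $g_\psi-2\psi-\psi^2$ does.

For every entire $g$ there is a unique $h\in\mathcal E$ such that $\mathcal Ig=\int_{-1/2}^{1/2}h(t)e^{i\lambda t}dt$ agrees with $g$ on $\Lambda$, because the Gram matrix of $\mathcal E$ is invertible. If $g$ is real and even, so is $\mathcal Ig$. We claim that, for bounded $g$ of type at most $T_2$,
\begin{equation}
\label{interp}
\|\mathcal Ig\|_\infty\le C_2^n\|g\|_\infty,
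\end{equation}
with an absolute constant $C_2\ge1$.

The Tur\'an--Nazarov inequality \cite{Nazarov} states that a sum $h$ of $n$ exponentials with real frequencies satisfies $\sup_I|h|\le(C|I|/|E|)^{n-1}\sup_E|h|$, for every interval $I$ and every subset $E\subset I$ of positive measure. Take $I=[-T_0-T_2,T_0+T_2]$. Take for $E$ the part of $[-1/2,1/2]$ where $|h|\le\sqrt2\|h\|_{L^2[-1/2,1/2]}$, which has measure at least $1/2$. We obtain
\begin{equation}
\|h\|_{L^2(I)}\le C^n\|h\|_{L^2[-1/2,1/2]}.
\end{equation}
By taking limits this also holds for repeated frequencies. Now write $Qg=\int_Ik(t)e^{i\lambda t}dt$, where $\|k\|_2\le C\sqrt n\|g\|_\infty$. As $Qg$ and $\mathcal Ig$ agree on $\Lambda$, and $\bar h\in\mathcal E$, we have $\int_{-1/2}^{1/2}|h|^2=\int_Ik\bar h$. Thus $\|\mathcal Ig\|_\infty\le\|h\|_{L^2[-1/2,1/2]}\le C^n\|k\|_2$, which proves Eq.~(\ref{interp}).

Consider the real even functions $\psi$ in the finite-dimensional range of $\mathcal I$ with $\|\psi\|_\infty\le\epsilon=C_2^{-n}/100$. The continuous map
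\begin{equation}
\psi\mapsto\tfrac12\mathcal I(g_\psi-\psi^2)
\end{equation}
has values of norm at most $\frac12C_2^n(Ce^{-C_1n/4}+\epsilon^2)$. This is at most $\epsilon$ when $C_1$ is large. By Brouwer's theorem the map has a fixed point, and for this $\psi$ the function $z_\psi$ vanishes on $\Lambda$. The pulse $q^\sharp_\psi$ is nonnegative, has duration $T_2$, and is bounded by an absolute multiple of $n$. Equation~(\ref{scale}) gives the upper bound in Eq.~(\ref{mainA}), and the proof of the theorem is complete.

\section{Examples}
\label{sec:examples}

We first take $\Delta_1=\dots=\Delta_N=\Delta$. This is the problem of Ref.~\cite{EPS} with the first $N-1$ derivatives of the final populations with respect to the detuning required to vanish. Here $W=0$, so $\Omega_0T_\circ\asymp N^{1/2}$ for every $r$. For a real field, Eqs.~(\ref{mainB})--(\ref{mainD}) give the order of the minimum time for all $N\ge2$ and all $r$:
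\begin{equation}
\label{regimes}
\Omega_0T_\pm\asymp
\begin{cases}
N^{1/2},&r\le N^{-1/2},\\
rN,&N^{-1/2}\le r\le N^{-1/3},\\
N^{2/3},&r\ge N^{-1/3}.
\end{cases}
\end{equation}
The rotating wave approximation replaces a real field by a phase-modulated one. It therefore predicts the correct order of the minimum time only while $N$ is at most of order $r^{-2}$.

Next we consider a continuous band. Let $\varepsilon(T)$ be the infimum of $\max_{-\Delta\le\lambda\le\Delta}|z(\lambda)|$ over the admissible controls of duration $T$, and again put $r=\Omega_0/\Delta$.

\begin{corollary}
Let $p=1$, $3/2$ or $2$ for nonnegative, real or phase-modulated fields, respectively. If $r$ and $x=\Omega_0T$ exceed suitable absolute constants, then
\begin{equation}
\log\frac1{\varepsilon(T)}\asymp x^p\log(rx^{p-1}).
\end{equation}
\end{corollary}

\begin{proof}
By the theorem, $z$ can be given a zero of order $N\asymp x^p$ at the origin within time $T$. Equation~(\ref{type}) and the Schwarz lemma give $\varepsilon\le(e\Delta T/N)^N$. This is the lower bound for $\log(1/\varepsilon)$.

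Conversely, choose $R=Cx^p/T$ with $C$ so large that, by Lemma~\ref{lem:disc}, every admissible control has $|z|>1/2$ somewhere in $|\lambda|\le R$. Then $R\ge\Delta$. Let $k=\lceil20RT\rceil$, and let $P$ be the Taylor polynomial of $z$ of degree $k-1$. Since $|z^{(j)}(0)|\le T^j$, we have $|z-P|\le2(eT|\lambda|/k)^k$ on the disc. So $|P|>1/4$ somewhere on the disc. By the Bernstein--Walsh inequality, the maximum of $|P|$ on the disc is at most $(3R/\Delta)^k$ times its maximum on $[-\Delta,\Delta]$. Hence
\begin{equation}
\tfrac14\le(3R/\Delta)^k\varepsilon+2(3e/20)^k,
\end{equation}
and $\varepsilon\ge\frac18[\Delta/(3R)]^k$. As $R/\Delta=Crx^{p-1}$, the upper bound follows.
\end{proof}

On such a band, a nonnegative field can reduce the error only exponentially in $T$. The other two classes achieve exponents of order $T^{3/2}\log T$ and $T^2\log T$.

Finally, the sublinear laws depend on the target. Suppose that $N$ qubits with distinct detunings in $[0,\Delta]$ are to be inverted, so that $a(\Delta_k)=0$. Put $R=N/(20T)$ and $A=\Omega_0/2$. If $R\ge\max(\Delta,4A)$, the proof of Eq.~(\ref{small}) gives $|a(iR)|\le(2e/19)^N$. On the other hand, $\partial_t\log\alpha=-\bar qm_-$ and Eq.~(\ref{riccati}) give $|a(iR)|\ge e^{-2A^2T/R}$. Whether or not $R\ge\max(\Delta,4A)$, it follows that $\Omega_0T\ge c\min(1,r)N$. Exact inversion in a fixed band thus takes at least linear time, even with phase modulation.

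\section{Conclusion and future work}
\label{sec:conclusion}

For $N$ uncoupled qubits with detunings in a fixed band, we have found the order of the minimum time needed to reach the equator exactly with one bounded transverse field. The exponent of $N$ is $1$, $2/3$ or $1/2$, according to whether the field is nonnegative, real or phase modulated, and it does not depend on the arrangement of the detunings.

Our constants are far from optimal, and the proofs do not identify the optimal pulses or their switching times. Two questions about orders of magnitude also remain open. One is whether the logarithm in Eq.~(\ref{mainC}) is needed for widely spread detunings. The other is whether $\Omega_0T_+\asymp N^{1/2}+rN$ for coinciding detunings and $r\le1$, which would be the counterpart of Eq.~(\ref{regimes}); only the lower bound is proved here. It would also be interesting to learn how interactions between the qubits affect the three exponents.

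\begin{thebibliography}{99}
\bibitem{BM} U. Boscain and P. Mason, J. Math. Phys. \textbf{47}, 062101 (2006).
\bibitem{Lin} C. Lin \emph{et al.}, \emph{Time-optimal single-scalar control on a qubit of unitary dynamics}, arXiv:2504.01785.
\bibitem{EPS} V. Evangelakos, E. Paspalakis, and D. Stefanatos, \emph{Minimum time generation of a uniform superposition in a qubit with only transverse field control}, arXiv:2312.16744.
\bibitem{Assemat} E. Ass\'emat \emph{et al.}, Phys. Rev. A \textbf{82}, 013415 (2010).
\bibitem{VanDamme} L. Van Damme, Q. Ansel, S. J. Glaser, and D. Sugny, \emph{Robust optimal control of two-level quantum systems}, arXiv:1704.07653.
\bibitem{Zeng} J. Zeng and E. Barnes, Phys. Rev. A \textbf{98}, 012301 (2018).
\bibitem{Balada} L. Balada Gaggioli, \emph{Time-optimal robust quantum control for partially known errors}, arXiv:2610.21596.
\bibitem{LiKhaneja} J.-S. Li and N. Khaneja, Phys. Rev. A \textbf{73}, 030302 (2006).
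\bibitem{BCR} K. Beauchard, J.-M. Coron, and P. Rouchon, Commun. Math. Phys. \textbf{296}, 525 (2010).
\bibitem{Kobzar} K. Kobzar, T. E. Skinner, N. Khaneja, S. J. Glaser, and B. Luy, J. Magn. Reson. \textbf{170}, 236 (2004).
\bibitem{Tonchev} H. G. Tonchev, P. Chernev, A. A. Rangelov, and N. V. Vitanov, \emph{Universal $\pi/2$ composite pulses}, arXiv:2612.18435.
\bibitem{Pauly} J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski, IEEE Trans. Med. Imaging \textbf{10}, 53 (1991).
\bibitem{Rourke} D. E. Rourke and P. G. Morris, Phys. Rev. A \textbf{46}, 3631 (1992).
\bibitem{Epstein} C. L. Epstein, J. Magn. Reson. \textbf{167}, 185 (2004).
\bibitem{Schulte} R. F. Schulte, J. Tsao, P. Boesiger, and K. P. Pruessmann, J. Magn. Reson. \textbf{166}, 111 (2004).
\bibitem{dLKK} K. de Leeuw, J.-P. Kahane, and Y. Katznelson, C. R. Acad. Sci. Paris S\'er. A \textbf{285}, 1001 (1977).
\bibitem{Boas} R. P. Boas, \emph{Entire Functions} (Academic Press, 1954).
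\bibitem{KS} M. Klaus and J. K. Shaw, SIAM J. Math. Anal. \textbf{34}, 759 (2003).
\bibitem{BC} R. Beals and R. R. Coifman, Commun. Pure Appl. Math. \textbf{37}, 39 (1984).
\bibitem{FT} L. D. Faddeev and L. A. Takhtajan, \emph{Hamiltonian Methods in the Theory of Solitons} (Springer, 1987), Part I.
\bibitem{Vaibhav} V. Vaibhav, \emph{Nonlinear Fourier transform of time-limited and one-sided signals}, arXiv:1806.03877.
\bibitem{Kaup} D. J. Kaup, J. Math. Anal. Appl. \textbf{54}, 849 (1976).
\bibitem{Vaaler} J. D. Vaaler, Bull. Amer. Math. Soc. \textbf{12}, 183 (1985).
\bibitem{DZ} P. Deift and X. Zhou, Ann. of Math. \textbf{137}, 295 (1993).
\bibitem{McDiarmid} C. McDiarmid, in \emph{Surveys in Combinatorics} (Cambridge University Press, 1989), p.~148.
\bibitem{McCall} S. L. McCall and E. L. Hahn, Phys. Rev. \textbf{183}, 457 (1969).
\bibitem{Wadati} M. Wadati, J. Phys. Soc. Jpn. \textbf{34}, 1289 (1973).
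\bibitem{BT} B. Beckermann and A. Townsend, SIAM J. Matrix Anal. Appl. \textbf{38}, 1227 (2017).
\bibitem{Nazarov} F. L. Nazarov, St. Petersburg Math. J. \textbf{5}, 663 (1994).
\end{thebibliography}

\end{document}
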